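# A Complexity Dichotomy for Cluster In-Betweenness on Every Hereditary Class of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An object lies between clusters if a few members of each, chosen within given budgets, jointly supply all its feature values. Deciding this is a set cover problem with group budgets, whose complexity is known in terms of five size parameters. We determine which *structure* in the data makes it tractable. For every hereditary class of incidence matrices, the problem is polynomial-time solvable or NP-complete. A single obstruction decides which: the class is hard if it contains arbitrarily many independent copies of one $2\times3$ matrix, and easy otherwise. The same boundary governs inexact reconstruction and approximation schemes. An instance of size $N$ with at most $k\ge2$ independent copies can be solved in time $N^{O(k\log^2k)}$, while the Exponential Time Hypothesis excludes $f(k)N^{o(k)}$. The algorithm rests on a structure theorem that reduces every such set system to polynomially many laminar ones. We also classify all hereditary classes when each cluster may contribute only one representative.

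## 1 Introduction

**In-betweenness as reconstruction.** Kazempour et al. (2024) proposed detecting objects that connect several clusters. Anonymous (2026) made this exact for symbolic data. Their problem `Inbetween-Decision` asks for a budgeted selection of cluster members that contains, in each coordinate, every symbol of a target. It is polynomial if one bounds the alphabet and the dimension, the dimension and the target size, or the number and size of the clusters. Every other choice among these five bounds leaves it NP-complete.

**From size to structure.** These conditions require few features or few objects. A large alignment of long sequences has neither, although it may be highly organized. We therefore ask:

> *Which structural properties of the data permit efficient reconstruction, however the objects are clustered and whatever the budgets are?*

We answer this for every property that survives the deletion of objects and features. Two traits of the target *cross* if one object has only the first, one has both, and one has only the second. Crossings are *independent* if the three objects of each have none of the traits of the others. The *crossing index* $\kappa$ is the largest number of independent crossings.

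**Contributions.**

- **Dichotomy.** On a hereditary class, reconstruction is polynomial if $\kappa$ is bounded and NP-complete otherwise. The tractable side includes weighted, inexact reconstruction, while the hard side has no approximation scheme unless P = NP (Theorem 9, Corollary 10).
- **Structure.** A set system with $\kappa\le k$ reduces to $N^{O(k\log^2k)}$ laminar systems, which together represent every selection (Theorem 6). Under the Exponential Time Hypothesis (ETH), the resulting algorithm has an optimal exponent up to the factor $\log^2k$.
- **Unit budgets.** With one representative per cluster there is again a single obstruction, and all tractable classes reduce to network flow and 2-SAT.

**Scope.** All results are worst-case statements. The dichotomies leave the number of clusters unrestricted. If that number is fixed, our algorithms still apply, but we claim no matching hardness result.

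**Example 1 (Two crossings in DNA).** Take the target ACGT and the clusters
$$A_1=\{\mathrm{AAAA},\mathrm{ACAA},\mathrm{GGGT}\},\qquad A_2=\{\mathrm{CCCC},\mathrm{GGGG},\mathrm{TTTT}\}.$$
Positions 1 and 2 need either ACAA, or both AAAA and CCCC. Positions 3 and 4 need either GGGT, or both GGGG and TTTT. These are two independent crossings, and only the budgets couple them. With budgets 1 and 2, the unique witness is ACAA, GGGG, TTTT.

**Example 2 (Tree-like data).** Binary sequences that evolve on a tree, with at most one mutation per site, never show all four symbol pairs in two coordinates. A crossing shows three pairs, and any object of a second, independent crossing would show the fourth. Hence $\kappa\le1$ for every target. Such data are tractable for any number of sites, objects and clusters.

## 2 Related Work

**Covering with Group Budgets.** Chekuri & Kumar (2004) study approximation, and Inamdar et al. (2023) study parameterized algorithms. Hommelsheim et al. (2026) classify rainbow matching problems by the shape of the groups, whereas we restrict the data and leave the groups free. Jansen & Marx (2015) give a dichotomy over all hereditary classes for a different problem, subgraph search.

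**Excluding Many Copies of a Pattern.** Table 1 lists the closest structural results. Balas & Yu (1989) and Yolov (2016) bound the number of inclusion-wise optimal solutions. That cannot work here, since even $\kappa=0$ allows exponentially many minimal covers. The idea of covering all solutions by a few easy subinstances is that of *amiable families* (Lozin & Mosca, 2012; Lozin, 2017; Galby et al., 2025). For general excluded patterns, quasi-polynomial reductions for independent sets are due to Gartland & Lokshtanov (2020), Nikabadi & Rzążewski (2026) and Galby et al. (2026).

**Minimax and Sampling.** Short descriptions obtained by sampling from a minimax strategy appear in sample compression (Moran & Yehudayoff, 2016). Huang & Zhou (2026) use this method, with sets defined by sample thresholds, to 3-color graphs without long induced paths. Our Lemma 13 and Proposition 8 follow the same general approach. The near-linear exponent needs more, because the $\varepsilon$-net bound of Haussler & Welzl (1987) multiplies two quantities that may both be of order $k$. Lemma 14 replaces that product by a sum. Its repeated shrinking step is inspired by the use of the star number in active learning (Hanneke & Yang, 2015).

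*Table 1: Decompositions obtained by excluding $k$ copies of a pattern.*

| Source | Setting | Excluded | Parts | Number of parts |
|---|---|---|---|---|
| Balas & Yu | independent sets | induced $kK_2$ | maximal solutions | $N^{O(k)}$ |
| Yolov | hitting sets, rank $\le r$ | $kK_2$ minor | minimal solutions | $N^{O_{k,r}(1)}$ |
| Lozin; Galby et al. (2025) | independent sets | induced $kP_3$ | disjoint cliques | $N^{O(k)}$ |
| Galby et al. (2026) | independent sets | induced $kH$ | $H$-free graphs | $N^{O_{H,k}(\log N)}$ |
| **This work** | all selections, any rank | $k$ independent crossings | laminar systems | $N^{O(k\log^2k)}$ |

## 3 Formal Investigation of Inbetween-Decision on Hereditary Classes

An instance consists of clusters $A_1,\dots,A_n\subseteq\Sigma^d$, budgets $k_{A_1},\dots,k_{A_n}$ and a target $I\subseteq\Sigma^d$. Its *objects* are the pairs $(i,v)$ with $v\in A_i$, and they form a set $X$. A *demand* is a pair $(\ell,s)$ such that some target vector has symbol $s$ in coordinate $\ell$. We identify it with the set of objects having $s$ in coordinate $\ell$. The demands form a family $\mathcal R$, in which sets may repeat.

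A selection $T\subseteq X$ is *feasible* if it contains at most $k_{A_i}$ objects of each cluster $A_i$. It *covers* the demands that it meets.

[`Inbetween-Decision`] Does some feasible selection cover all demands?

[`Inbetween-Opt`] Given nonnegative rational rewards on demands and costs on objects, find a feasible selection maximizing the covered reward minus the cost.

The first problem is that of Anonymous (2026). The second permits mismatches. We put $N=|X|+|\mathcal R|$ and suppress factors polynomial in the input length. Logarithms are binary.

The *incidence matrix* $M$ has a row for each demand and a column for each object. Submatrices are taken up to permuting rows and columns. Write $\oplus$ for the block-diagonal sum and $kH$ for the sum of $k$ copies of $H$. Let
$$V=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix},\qquad E=\begin{pmatrix}1&1&1\end{pmatrix}.$$
A crossing is a copy of $V$ in $M$, and $\kappa$ is the largest $k$ such that $M$ contains $kV$. Thus $\kappa=0$ exactly when $\mathcal R$ is *laminar*, meaning that any two demands are disjoint or nested.

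A class $\mathcal C$ of 0/1 matrices is *hereditary* if it is closed under taking submatrices. A problem *on* $\mathcal C$ is its restriction to instances with $M\in\mathcal C$. Membership in $\mathcal C$ is a promise and need not be decidable. Our reductions produce only instances that satisfy the promise. Membership in NP is immediate, with the selection as certificate.

### 3.1 NP-Hardness Boundary

Any 0/1 matrix is realized over a binary alphabet by taking its columns as vectors and the all-one vector as target, provided that columns in the same cluster are distinct. All three reductions below use this realization. Their full proofs are in Appendix A.2.

**Proposition 3.** *There is $\varepsilon>0$ with the following property. Among instances with matrix $mV$, clusters of size at most 3 and budgets at most 2, it is NP-hard to distinguish yes-instances from those in which every feasible selection misses at least an $\varepsilon$ fraction of the demands. Under ETH, instances of this form cannot be decided in time $2^{o(m)}$.*

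Each crossing represents a Boolean variable, and its three objects are the occurrences of that variable. Each cluster represents a clause, whose budget forbids making all its literals false.

**Proposition 4.** `Inbetween-Decision` *is NP-hard on the submatrices of the matrices $m(V\oplus E)$, $m\in\mathbb N$, even with clusters of size 2 and budgets 1.*

Here the copies of $E$ take over the role of the clauses.

**Proposition 5.** `Inbetween-Decision` *is W[1]-hard with parameter $\kappa$. Under ETH, it has no algorithm with running time $f(\kappa)N^{o(\kappa)}$ for any computable $f$.*

### 3.2 Polynomial-Time Tractable Cases

A *restriction* is a pair $(S,D)$ of disjoint sets of objects, regarded as selected and discarded. A selection $T$ is *consistent* with it if $S\subseteq T\subseteq X\setminus D$. Its *residual family* is
$$\{R\setminus D: R\in\mathcal R,\ R\cap S=\emptyset\}.$$

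**Theorem 6 (Laminar decomposition).** *Let $k\ge2$. Given a set system $(X,\mathcal R)$ with $\kappa\le k$, one can compute in time $N^{O(k\log^2k)}$ a list of restrictions with laminar residual families such that every $T\subseteq X$ is consistent with one of them.*

The proof fixes $T$ and finds a suitable restriction with a short description. A fixed-point argument yields weights under which each crossing has a demand that is heavy inside $T$, or an object that lies in more demand weight than any member of $T$. A few members of $T$ meet all demands of the first kind. The objects of the second kind may be numerous, but they can be separated from $T$ by a short Boolean combination of demands. The algorithm tries all such descriptions. See Appendix A.3.1.

The hypothesis is needed. The system $mV$ has $2^m$ minimal covers. Any two of them differ on all three objects of some crossing, which therefore survives every restriction consistent with both. So $2^m$ restrictions are necessary.

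**Proposition 7.** `Inbetween-Opt` *and* `Inbetween-Decision` *can be solved deterministically in time $N^{O(k\log^2k)}$, where $k=\max\{2,\kappa\}$.*

Each laminar subinstance is a minimum-cost flow problem (Appendix A.3.2). All three tractable regimes of Anonymous (2026) have bounded crossing index, since
$$2\kappa\le d\cdot\min\{|\Sigma|,|I|\}\qquad\text{and}\qquad3\kappa\le n\cdot\max_i|A_i|.$$
Their algorithms are fixed-parameter tractable, which Proposition 5 rules out for $\kappa$ unless FPT = W[1].

**Proposition 8.** *Fix $k$. If $M$ does not contain $k(V\oplus E)$, and every cluster has budget at most 1 or size at most 2, then* `Inbetween-Decision` *is solvable in polynomial time.*

Here each residual family is laminar or consists of sets of size at most two (Appendix A.3.3). We can now state the classification.

**Theorem 9 (Dichotomy).** *Let $\mathcal C$ be any hereditary class of 0/1 matrices.*

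1. *If $kV\notin\mathcal C$ for some $k$, then* `Inbetween-Decision` *and* `Inbetween-Opt` *on $\mathcal C$ are solvable in polynomial time. Otherwise, the former is NP-complete and has no $2^{o(N)}$ algorithm under ETH, and the latter has no polynomial-time approximation scheme unless P = NP. Hardness holds with clusters of size at most 3 and budgets at most 2.*
2. *Suppose that budgets are limited to 1, or cluster sizes to 2. If $k(V\oplus E)\notin\mathcal C$ for some $k$, then* `Inbetween-Decision` *on $\mathcal C$ is solvable in polynomial time. Otherwise it is NP-complete.*

*Proof.* A matrix outside $\mathcal C$ is not a submatrix of any member of $\mathcal C$. Part 1 therefore follows from Propositions 7 and 3, and part 2 from Propositions 8 and 4. □

One may also restrict the data alone and leave the target free. Call a class of data tables hereditary if it is closed under deleting and permuting objects and coordinates, and under injective renaming of the symbols in a coordinate.

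**Corollary 10.** *Let $\mathcal D$ be a hereditary class of data tables and let $t\in\{1,2,\dots,\infty\}$. Consider all instances whose objects form a table in $\mathcal D$ and whose target has at most $t$ vectors. If $\kappa$ is bounded on these instances,* `Inbetween-Decision` *is polynomial-time solvable on them. Otherwise it is NP-complete.*

The proof is in Appendix A.2.4.

**Remark 11.** One may additionally require that no single cluster reconstructs the target. This changes neither dichotomy. On the tractable side, we run the algorithm once more for each cluster. In the hard instances, a single cluster covers at most six demands.

## 4 Conclusion

When clusters and budgets are arbitrary, independent crossings are the only hereditary source of hardness for exact reconstruction. Assuming P ≠ NP, every tractable hereditary class is solved by polynomially many flow computations, and it remains tractable with costs and mismatches.

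It remains open whether the factor $\log^2k$ in Theorem 6 can be removed. The constants in our exponent are large, so a practical algorithm would also need a more direct way to find the restrictions.

## AI Use Statement

This paper, including its proofs, was produced by an AI system.

## Reproducibility Statement

Appendix A contains the remaining proofs. External results are stated where they are used.

## References

Anonymous. A complete complexity dichotomy for deciding cluster in-betweenness. Submission to ICLR 2027, 2026.

E. Balas and C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks*, 19, 1989.

C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. *APPROX*, 2004.

J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 72, 2006.

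U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45, 1998.

E. Galby, P. T. Lima, A. Munaro, and A. Nikabadi. Maximum list $r$-colorable induced subgraphs in $kP_3$-free graphs. arXiv:2505.00412, 2025.

E. Galby, P. T. de Lima, A. Munaro, and A. Nikabadi. Odd cycle transversal on $H$-free graphs. arXiv:2609.30900, 2026.

P. Gartland and D. Lokshtanov. Independent set on $P_k$-free graphs in quasi-polynomial time. *FOCS*, 2020.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

F. Hommelsheim, P. Jehmlich, and M. Mühlenthaler. A complexity dichotomy for generalized rainbow matchings based on color classes. arXiv:2604.21025, 2026.

S. Huang and Y. Zhou. List 3-coloring graphs with no long induced paths. arXiv:2612.45155, 2026.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

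T. Inamdar, L. Kanesh, M. Kundu, N. Purohit, and S. Saurabh. Fixed-parameter algorithms for fair hitting set problems. arXiv:2307.08854, 2023.

B. M. P. Jansen and D. Marx. Characterizing the easy-to-find subgraphs from the viewpoint of polynomial-time algorithms, kernels, and Turing kernels. *SODA*, 2015.

D. Kazempour, C. Zelenka, and P. Kröger. The missing link? On the in-between instance detection task. *EDBT*, 2024.

V. Lozin. From matchings to independent sets. *Discrete Appl. Math.*, 231, 2017.

V. Lozin and R. Mosca. Maximum regular induced subgraphs in $2P_3$-free graphs. *Theor. Comput. Sci.*, 460, 2012.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 63, 2016.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17, 1965.

A. Nikabadi and P. Rzążewski. Induced packing treewidth. arXiv:2607.07595, 2026.

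C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8, 1984.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

N. Yolov. Blocker size via matching minors. arXiv:1606.06263, 2016.

## A Additional Content for Section 3

### A.1 Preliminary Results

All weights are nonnegative. For a weight function $w$, we write $w(A)$ for its sum over $A$ and $|w|$ for its total. If $y$ weights a family of sets, the *load* of a point is the total weight of the sets containing it.

A *piece* $\pi$ consists of a nonempty set $X_\pi$ of at most six objects and a family $\mathcal R_\pi$ of at most three demands, whose union $U_\pi$ contains $X_\pi$. Pieces $\pi,\pi'$ are *independent* if $X_\pi\cap U_{\pi'}=X_{\pi'}\cap U_\pi=\emptyset$. If a matrix $H$ has no zero row or column, then $k$ pairwise independent copies of $H$ form a submatrix $kH$.

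The first lemma is a form of the weighted Turán bound (Motzkin & Straus, 1965).

**Lemma 12.** *Let $\mu$ assign positive weights to finitely many pieces. Suppose that each object of each piece lies in $U_\pi$ for pieces $\pi$ of total weight at most $L$. Then at least $|\mu|/(12L)$ of the pieces are pairwise independent.*

*Proof.* Let $e(\pi)$ be the total weight of the pieces not independent of $\pi$, including $\pi$ itself. Counting both directions and six objects per piece gives $\sum_\pi\mu(\pi)e(\pi)\le12L|\mu|$.

Give each piece an independent exponential clock of rate $\mu(\pi)$. Keep a piece if its clock is the earliest among those counted in $e(\pi)$. The kept pieces are pairwise independent. By Cauchy–Schwarz, their expected number is
$$\sum_\pi\frac{\mu(\pi)}{e(\pi)}\ge\frac{|\mu|^2}{\sum_\pi\mu(\pi)e(\pi)}\ge\frac{|\mu|}{12L}.\qquad\square$$

**Lemma 13.** *Let $\mathcal P$ be a finite family of pieces, no $k+1$ of which are pairwise independent. Let $T\subseteq X$ and $C\ge1$. There are weights $p$ on $T$ and $y$ on $\mathcal R$, with $|p|,|y|\le72kC$, such that:*

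1. *every object of $T$ has $y$-load at most 1;*
2. *every piece in $\mathcal P$ has an object of $y$-load greater than $C$, or a demand $R$ with $p(R\cap T)\ge1/3$.*

*Proof.* For weights $\mu$ on $\mathcal P$, put $y_\mu(R)=\sum_{\pi:R\in\mathcal R_\pi}\mu(\pi)$, and let $\lambda_\mu(x)$ be the $y_\mu$-load of $x$. Define
$$K=\{\mu\in[0,3C]^{\mathcal P}:\lambda_\mu(x)\le1\text{ for all }x\in T\},\qquad g_\mu(\pi)=2-\frac1C\max_{x\in X_\pi}\lambda_\mu(x).$$
The set $K$ is nonempty, compact and convex. Map each $\mu\in K$ to the set of optimal solutions of the linear program
$$\max_{\mu'\in K}\ \sum_\pi g_\mu(\pi)\mu'(\pi).\tag{1}$$
This correspondence has nonempty convex values, and its graph is closed because $g_\mu$ is continuous in $\mu$. By Kakutani's fixed-point theorem, some $\mu$ is optimal for its own program. Fix this $\mu$ and let $y=y_\mu$. Condition 1 holds because $\mu\in K$.

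If $\mu(\pi)>0$, then $g_\mu(\pi)\ge0$, since otherwise decreasing $\mu(\pi)$ would improve (1). So all objects of such a piece have load at most $2C$. Lemma 12 gives $|\mu|\le24kC$, and hence $|y|\le72kC$. Since $X_\pi\subseteq U_\pi$, we also get $\mu(\pi)\le2C$ for every piece.

In particular, none of the upper bounds $3C$ is tight. By duality and complementary slackness for (1), there are weights $p$ on $T$ with
$$\sum_{R\in\mathcal R_\pi}p(R\cap T)\ge g_\mu(\pi)\ \text{ for all }\pi,\qquad|p|=\sum_\pi g_\mu(\pi)\mu(\pi)\le48kC.$$
If all objects of $\pi$ have load at most $C$, then $g_\mu(\pi)\ge1$. One of its at most three demands then has weight at least $1/3$. □

We need to round weights both on objects and on demands. The matrix
$$Z=\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\end{pmatrix}$$
contains $V$ in its last two rows and $V^{\top}$ in its first two columns. So if $\kappa\le k$, neither $M$ nor $M^\top$ contains $(k+1)Z$, and the next lemma applies to submatrices of both.

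**Lemma 14.** *Let $k\ge1$, and let $\mathcal F$ be a finite set family whose incidence matrix does not contain $(k+1)Z$. Suppose that the points have weights of total at most $W$, where $W\ge2$, and that every set has weight at least 1. Then some $O(W+k\log W)$ points meet all sets of $\mathcal F$.*

*Proof.* Let $\operatorname{frac}(\mathcal F)$ be the least total of point weights that give every set weight at least 1. It is at least 1 unless $\mathcal F$ is empty. Let $\mathcal F-A$ denote the members of $\mathcal F$ disjoint from $A$. Put $t=\operatorname{frac}(\mathcal F)\ge1$. We claim that
$$\operatorname{frac}(\mathcal F-A)\le0.99\,t\quad\text{for some }A\text{ with }|A|=O(t+k).\tag{2}$$
Applying (2) repeatedly empties the family in $O(\log W)$ steps. The values of $t$ decrease geometrically, so the lemma follows.

Let $w$ be an optimal weighting, so $|w|=t$. Put
$$s=\lceil4t\rceil\le5t,\qquad m=\lfloor30000k/t\rfloor+1.$$
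Then $3ms=O(t+k)$. Suppose, for a contradiction, that $\operatorname{frac}(\mathcal F-A)>0.99t$ whenever $|A|\le3ms$.

(Fractional packings) For each such $A$, duality gives weights $z_A$ on $\mathcal F-A$ with all loads at most 1 and $|z_A|>0.99t$. The load bound gives $\sum_Rz_A(R)w(R)\le t$, so
$$\sum_Rz_A(R)\,(w(R)-1)\le0.01t.$$
All terms are nonnegative. Hence the sets with $w(R)>2$ have total $z_A$-weight at most $0.01t$. After setting their weights to zero, we may fix for each $A$ a weighting $z_A$ with
$$|z_A|\ge0.98t,\qquad\text{all loads at most }1,\qquad1\le w(R)\le2\text{ whenever }z_A(R)>0.$$

(Sampling) Draw $3m$ batches, each a sequence of $s$ points, with all points drawn independently from $w/t$. Entries of a batch are counted with multiplicity. Group the batches into $m$ rounds of three.

Consider a round with batches $B_1,B_2,B_3$. For $J\subseteq\{1,2,3\}$, write $z_J$ for $z_A$, where $A$ consists of the points of all batches, in all rounds, other than the $B_j$ with $j\in J$. Then $z_J$ is independent of those $B_j$, and the sets in its support avoid every other batch. We use $z_1$, $z_{12}$ and $z_{23}$, and consider only sets in their supports.

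A fixed set of $w$-weight between 1 and 2 has three properties:

- It contains a given entry with probability at least $1/t$.
- It meets a given batch with probability at least $1-e^{-4}>0.98$.
- It contains fewer than 400 of $s-1$ given entries with probability at least $0.98$. This is Markov's inequality, as the mean is at most 8.

For an entry $a$ of $B_1$, let $\alpha(a)$ be the $z_1$-weight of the sets that contain $a$ and at most 400 entries of $B_1$. For an entry $b$ of $B_2$, let $\beta(b)$ be the $z_{23}$-weight of the sets that contain $b$, contain at most 400 entries of $B_2$, and meet $B_3$. Both numbers lie in $[0,1]$. Conditioning on $z_1$ and on $z_{23}$, respectively, gives
$$\mathbb E\,\alpha(a)\ge0.98^2>0.96,\qquad\mathbb E\,\beta(b)\ge0.98^3>0.94.$$

(Copies of $Z$) Let $\mathcal G$ consist of the sets in the support of $z_{12}$ that meet both $B_1$ and $B_2$. Then $\mathbb E\,z_{12}(\mathcal G)\ge0.98^3t>0.94t$. For $R\in\mathcal G$, let $a_R$ and $b_R$ be the first entries of $B_1$ and $B_2$ in $R$.

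For each $R\in\mathcal G$, each $Q$ counted in $\alpha(a_R)$ and each $Q'$ counted in $\beta(b_R)$, form a piece of weight $z_1(Q)z_{12}(R)z_{23}(Q')$. Its sets are $Q,R,Q'$. Its points are $a_R$, $b_R$ and the first entry of $B_3$ in $Q'$. The set $Q$ avoids $B_2$ and $B_3$, the set $R$ avoids $B_3$, and $Q'$ avoids $B_1$. So the piece is a copy of $Z$.

Since $\alpha\beta\ge1-(1-\alpha)-(1-\beta)$ and all $z_{12}$-loads are at most 1, the pieces of this round have total weight
$$\sum_{R\in\mathcal G}z_{12}(R)\alpha(a_R)\beta(b_R)\ \ge\ z_{12}(\mathcal G)-\sum_{a\in B_1}(1-\alpha(a))-\sum_{b\in B_2}(1-\beta(b)).$$
The right side has expectation at least $0.94t-5t(0.04+0.06)>0.4t$. Fix an outcome in which the pieces of all $m$ rounds have total weight at least $0.4mt$.

(Independence) Fix a point $x$ and a round. The pieces with $x\in R$ have total weight at most 1. The pieces using a fixed $Q$ have total weight at most $400z_1(Q)$, because $Q$ contains at most 400 entries of $B_1$ and each has $z_{12}$-load at most 1. So the pieces with $x\in Q$ have total weight at most 400. The same holds for $Q'$.

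Thus $x$ lies in the sets of pieces of total weight at most 801 from this round. A point sampled in one round lies in no set of a piece from another round. Lemma 12 therefore applies to all rounds together with $L=801$. It yields at least $0.4mt/9612>k$ pairwise independent copies of $Z$, a contradiction. □

**Lemma 15.** *Let $\kappa\le k$, and let $T\subseteq X$ be such that the traces $R\cap T$, $R\in\mathcal R$, form a laminar family. Let $y$ weight $\mathcal R$ with load at most 1 on $T$ and $|y|\le W$, where $W\ge2$. Put $h=\lceil\log W\rceil$. Then there is a set*
$$D=Y_0\cup\bigcup_{j=1}^h\left(Y_j^-\cap Y_j^+\right)\tag{3}$$
*that avoids $T$ and contains every object of load greater than $2h+2$. Each of $Y_0,Y_j^-,Y_j^+$ is a union of $O(W+k\log W)$ demands.*

*Proof.* By laminarity, $T$ can be ordered so that every nonempty trace is an interval. For an interval $J$, let $\mathcal R[J]$ be the demands whose trace is nonempty and contained in $J$. Call $y(\mathcal R[J])$ the weight of $J$.

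We build a binary tree of intervals, with $T$ at level 0. An interval of weight zero has no children. Otherwise, let $q$ be the first point of $J$ such that the part of $J$ up to and including $q$ has more than half its weight. The children of $J$ are the parts strictly to the left and to the right of $q$. Each has at most half the weight of $J$, so intervals at level $h$ have weight at most 1. The demands of $\mathcal R[J]$ that belong to neither child contain $q$, so their total weight is at most 1.

For $1\le j\le h$, let $\mathcal G_j^-$ be the union of the families $\mathcal R[J]$ over all left children $J$ at level $j$. Define $\mathcal G_j^+$ in the same way from the right children. Let $\mathcal G_0$ be the demands disjoint from $T$.

For each of these families $\mathcal G$, consider the objects that receive load at least 1 from $\mathcal G$. By Lemma 14 applied to the transposed system, they are all contained in a union of $O(W+k\log W)$ members of $\mathcal G$. Call these unions $Y_j^-$, $Y_j^+$ and $Y_0$. Intervals on the same level are disjoint, so (3) avoids $T$.

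Now let $x\notin D$. For each $j$, at least one of $\mathcal G_j^-,\mathcal G_j^+$ gives $x$ load less than 1. So if $J$ has children and lies at a level less than $h$, the load of $x$ from $\mathcal R[J]$ exceeds its load from one of the children by at most 2. By induction from level $h$ to the root, $x$ receives load at most $2h+1$ from $\mathcal R[T]$. It receives less than 1 from $\mathcal G_0$, which proves the lemma. □

### A.2 Hardness Results

#### A.2.1 Proof of Proposition 3

*Proof.* We first normalize a 3-CNF formula as in Tovey (1984). Replace the occurrences of each variable by fresh variables $x_1,\dots,x_r$, and add the clauses $\neg x_i\vee x_{i+1}$ with cyclic indices. After flipping variables where necessary, each variable has two positive occurrences and one negative occurrence. Satisfiability is preserved, and $q$ original clauses give $m=3q$ variables.

The objects are the occurrences. For a variable $x$ with positive occurrences $a_x,c_x$ and negative occurrence $b_x$, create the demands $\{a_x,b_x\}$ and $\{b_x,c_x\}$. The matrix is $mV$. The occurrences in each clause form a cluster, whose budget is its size minus one.

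($\Rightarrow$) Given a satisfying assignment, select all false occurrences. This selection is feasible and covers every demand.

($\Leftarrow$) Let a feasible selection miss $u$ demands. Set $x$ to true exactly when $b_x$ is selected. Every clause has an unselected occurrence. In a violated clause this occurrence is false, so it is some $a_x$ or $c_x$ with $b_x$ also unselected. This identifies a missed demand, and different clauses identify different demands. Hence at most $u$ clauses are violated.

Taking $u=0$ proves equivalence. Under ETH, 3-CNF-SAT with $q$ clauses has no $2^{o(q)}$ algorithm (Impagliazzo et al., 2001), which gives the time bound.

For the gap, we use formulas in which each variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable such formulas from those in which every assignment violates at least $\varepsilon_0q$ clauses (Feige, 1998). Undo the flips and give each original variable the value of its first copy. A violated original clause is then violated after normalization, or contains a variable whose cycle has a violated clause. So at most $5u$ original clauses are violated. There are $6q$ demands, and $\varepsilon=\varepsilon_0/30$ suffices. □

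#### A.2.2 Proof of Proposition 4

*Proof.* Keep the objects and demands of A.2.1. Add an object $o'$ for each occurrence $o$, and for each clause add the demand $\{o':o\text{ occurs in that clause}\}$. The matrix is a submatrix of $3m(V\oplus E)$. The clusters are now the pairs $\{o,o'\}$, each with budget 1.

($\Rightarrow$) Given a satisfying assignment, select $o$ if it is false and $o'$ if it is true.

($\Leftarrow$) Given a feasible cover, set $x$ to true exactly when $b_x$ is selected. As in A.2.1, every unselected occurrence is true. Each clause has an occurrence $o$ with $o'$ selected, and this $o$ is unselected. So the formula is satisfied. □

#### A.2.3 Proof of Proposition 5

*Proof.* Finding a $k$-clique in a graph $G$ is W[1]-hard, and under ETH it cannot be done in time $f(k)|G|^{o(k)}$ (Chen et al., 2006). Let $k\ge2$. For $1\le i\le k$, create a cluster with budget 1 that contains an object $(i,v)$ for each vertex $v$. For all $i<j$ and all vertices $u,v$ that are equal or nonadjacent, create the demand
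$$\{(i,u'):u'\ne u\}\cup\{(j,v'):v'\ne v\}.$$
The demands with $u=v$ make the columns within each cluster distinct.

Any feasible cover extends to one with exactly one object per cluster. Such a selection misses the displayed demand exactly when it contains $(i,u)$ and $(j,v)$. So a feasible cover exists exactly when $G$ has a $k$-clique.

Each demand contains none, or all but one, of the objects of any cluster. In a submatrix $mV$, each column has a 1 and each row has only two. Hence at most three of its $3m$ columns come from any one cluster. This gives $\kappa\le k$. □

#### A.2.4 Proof of Corollary 10

*Proof.* The bounded case is Proposition 7. Suppose that $\kappa$ is unbounded. By the construction in A.2.1, it suffices to produce, in time polynomial in $m$, a table in $\mathcal D$ and a permitted target with incidence matrix $mV$.

Take an instance with many independent crossings, and order them. Each crossing has three labelled objects and two labelled coordinates. Its demanded symbols are those of its middle object. Color each increasing triple of crossings by recording which of its six coordinates coincide, and which of its nine objects agree in each of these coordinates.

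There are finitely many colors. By Ramsey's theorem, one fixed color occurs on monochromatic sets of every size $m\ge3$, in suitable instances. Delete all objects and coordinates outside such a set of $m$ crossings. The remaining table lies in $\mathcal D$.

Whether two coordinates coincide, or two objects agree in a coordinate, involves at most three crossings. So the fixed color determines this table up to renaming, and the table can be written down in polynomial time. The $2m$ demands use at least one and at most $t$ symbols in each remaining coordinate. They are therefore exactly the demands of a target with at most $\min\{t,2m\}$ vectors. □

### A.3 P-Containment Results

#### A.3.1 Proof of Theorem 6

*Proof.* Fix $T\subseteq X$.

(Laminar traces) Apply Lemma 13 to all crossings, with $C=1$. Then apply Lemma 14 on the ground set $T$, with weights $3p$. This gives a set $S_1\subseteq T$ of size $O(k\log k)$ that meets every demand $R$ with $p(R\cap T)\ge1/3$.

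A crossing whose three objects lie in $T$ has no object of load greater than 1, so one of its demands meets $S_1$. Hence the family $\mathcal R_1$ of demands avoiding $S_1$ has laminar traces on $T$.

(Remaining crossings) Put
$$C=40\lceil\log k\rceil,\qquad W=72kC,\qquad h=\lceil\log W\rceil.$$
Then $2h+2\le24+4\lceil\log k\rceil\le C$. Apply Lemma 13 to the crossings of $(X,\mathcal R_1)$ with this $C$, obtaining new weights $p$ and $y$.

As before, Lemma 14 gives $S_2\subseteq T$ of size $O(k\log k)$ that meets every $R\in\mathcal R_1$ with $p(R\cap T)\ge1/3$. Lemma 15, applied to $\mathcal R_1$, gives a set $D$ of the form (3) that avoids $T$ and contains all objects of load greater than $C$.

Every crossing of $\mathcal R_1$ now has a demand meeting $S_2$ or an object in $D$. So $(S_1\cup S_2,D)$ is a restriction with a laminar residual family, and $T$ is consistent with it.

(Runtime) This restriction is specified by $O(k\log k)$ objects and by $2h+1$ lists of $O(k\log k)$ demands. All implied constants are absolute. Enumerate the $N^{O(k\log^2k)}$ descriptions of this form, and keep those that define a restriction with a laminar residual family. The list does not depend on $T$, and by the above it contains a suitable restriction for every $T$. □

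#### A.3.2 Proof of Proposition 7

*Proof.* Compute $\kappa$ by exhaustive search in time $N^{O(k)}$ and apply Theorem 6. It suffices to optimize over the feasible selections consistent with one restriction $(S,D)$.

Skip the restriction if $S$ is infeasible. Otherwise, subtract $S$ from the budgets and account for its cost and its covered rewards. Delete empty residual demands, and merge equal ones by adding their rewards. The remaining demands form a forest under inclusion. Objects outside $S$ that lie in none of them can be ignored. Build a network with the following arcs:

- from the source to each cluster, with cost 0 and the remaining budget as capacity;
- for each remaining object, from its cluster to the smallest residual demand containing it, with capacity 1 and the cost of the object;
- from each residual demand to its parent, or to the sink if it is a root, one arc of capacity 1 whose cost is minus the reward, and one of unlimited capacity and cost 0.

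In an integral flow, the used object arcs form a feasible selection, and every feasible selection of remaining objects arises in this way. The flow through a demand equals the number of selected objects in it. So its reward can be collected exactly when it is covered, and only once. A minimum-cost integral flow of unrestricted value therefore gives the optimum, and it can be found in polynomial time.

Unit rewards and zero costs solve the decision problem. □

#### A.3.3 Proof of Proposition 8

*Proof.* We use the theorem of Vapnik & Chervonenkis (1971) in the following form. For all $v$ and $\eta>0$ there is an integer $q$ such that, for every finite set system of VC-dimension at most $v$ and every distribution on its points, some sequence of $q$ points from the support estimates the probability of every set to within $\eta$.

Both $M$ and $M^\top$ have VC-dimension bounded in terms of $k$. Indeed, $6k$ shattered columns would produce $k(V\oplus E)$. So would $3k+2$ shattered rows, where the two extra rows provide the repeated columns.

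(Restrictions) Form a piece from every pair consisting of a copy of $V$ and a copy of $E$, allowing the two to overlap. No $2k$ of these pieces are pairwise independent. Otherwise, taking $V$ from half of them and $E$ from the others would give $k(V\oplus E)$.

Fix $T\subseteq X$. Lemma 13 with $C=2$ gives weights $p,y$ of total at most $W=288k$. Apply the sampling theorem with $\eta=1/(4W)$ to $p/|p|$ and to $y/|y|$.

The first sample forms a set $S\subseteq T$ that meets every demand with $p(R\cap T)\ge1/3$. Let $D$ consist of the objects lying in more than a $3/(2|y|)$ fraction of the demands in the second sample. Then $D$ avoids $T$ and contains every object of load greater than 2. If $p$ or $y$ is zero, take $S$ or $D$ to be empty, respectively.

Every piece now has a demand meeting $S$ or an object in $D$. So the residual family cannot contain both a copy of $V$ and a copy of $E$. It is therefore laminar, or all its sets have size at most two.

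(Algorithm) The restriction is specified by at most $q$ objects, at most $q$ demands and a threshold in $\{0,\dots,q\}$, where $q$ depends only on $k$. Enumerate all such descriptions, and keep the restrictions whose residual family has one of the two forms.

The laminar case is solved as in A.3.2. In the other case, introduce a Boolean variable for each object, and fix those in $S\cup D$. Each residual demand is a clause with at most two literals. A budget of 0 gives unit clauses, a budget of 1 gives pairwise exclusions, and a larger budget on a cluster of size at most two imposes no condition. The result is an instance of 2-SAT, which is solvable in polynomial time. □
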